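# Sharp Column-by-Column Stationarity Conditions for the Additive Matrix Integer-Valued Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**: The additive matrix integer-valued autoregressive (Add-MINAR) model describes a matrix of counts through row effects $A$, column effects $B$ and lagged effects $C$. These effects are separate in the conditional mean, but the stationarity condition $\rho(\Phi)<1$ mixes them in one large matrix. This paper asks whether stationarity can be certified one column at a time. Let $R$ be the diagonal matrix of the spectral radii that the columns would have in isolation. We obtain an exact variational formula for the least factor $\gamma$ such that $\rho(\Phi)\le\rho(R+\gamma B)$ for all $B$ and $C$. For irreducible $A$, the factor is finite if and only if every row effect is reciprocated. It is then at most $\cosh(\Delta/2)$, where $\Delta$ measures the failure of Kolmogorov's cycle condition, and at most $\cosh(\Delta/4)$ for two columns or for three rows. All three bounds are best possible. For nearly reversible dense $A$, amplification first appears when the number of columns is of order $1/\Delta$. Without restrictions on $A$, arbitrarily weak column effects can make a model explosive although every column has radius barely above $1/2$, and this threshold is exact. The conditions are illustrated with published estimates for Chicago crime counts.

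## 1 Introduction

Autoregressions for counts replace multiplication by thinning. The univariate model of Al-Osh and Alzaid (1987) was extended to vectors by Latour (1997), who showed that a stationary solution exists when the coefficient matrix has spectral radius below one. For matrix observations, the bilinear model of Chen et al. (2021) has coefficient matrix $B\otimes A$, so its stationarity condition factors into a row part and a column part. Building on Zhang (2024), Cui et al. (2026) introduced the Add-MINAR model to distinguish contagion between crime types, spillover between districts and the inertia of each cell. Because the inertia varies freely across cells, its stationarity condition no longer factors. Suppose that we know how persistent each district is on its own, and how strongly the districts influence one another. Is that enough to guarantee that the city is stationary?

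Classical comparison theorems answer this question when $A$ is diagonally similar to a symmetric matrix. The spectral radius of a partitioned matrix is at most that of the matrix of its block norms (Ostrowski, 1961), and in this case one norm equals the spectral radius on every diagonal block. The symmetric version is the Born–Oppenheimer inequality (Epstein, 1966). For other $A$, bounds based on norms or on block row sums (Deutsch, 1981) lose information. A common norm generally overstates the radii of the isolated columns. Norms adapted to each column introduce conversion factors that are unbounded as $C$ varies.

Population dynamics suggests that the difficulty is real. Coupling can turn declining populations into a growing one (Calder et al., 2013; Katriel, 2022). The closest work to ours is that of Monmarché et al. (2024) on slowly switched linear systems. Their first-order correction to the growth rate is a sum of logarithms of overlaps between left and right Perron vectors. They show that it is nonpositive for symmetric matrices, and that asymmetric dispersal can change the behavior. The same overlaps arise below. To our knowledge, it was not known that they give an exact nonasymptotic comparison, when they stay bounded under changes of the diagonal, or how large they can be.

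This paper makes three contributions. First, we identify the exact factor by which row effects can amplify column effects. Second, we determine when this factor is finite and bound it from both sides by hyperbolic cosines of one scale-free index of $A$. The upper bounds are optimal for two columns, for three rows and for unrestricted dimensions. Third, we find the order of the number of columns needed for amplification, and the exact threshold that remains valid for arbitrary row effects. The proofs borrow the variational inequality of Donsker and Varadhan (1975) and the spanning-tree path bounds of Maes and Netočný (2013).

Section 2 sets up the model and the question, and Section 3 describes the Perron vectors of an isolated column. The main results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the Appendix contains the proofs.

*Notation.* We write $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product, $e_i$ for a coordinate vector and $\mathbf 1$ for the vector of ones. Inequalities and logarithms of vectors are entrywise. Put $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$. The Euclidean norm is $\|\cdot\|$. For $w>0$, let $\|x\|_w^2=\sum_i w_ix_i^2$ and $\|y\|_{1/w}^2=\sum_i y_i^2/w_i$. The graph of $A$ has an edge $i\to k$ when $a_{ik}>0$. Paths and cycles do not repeat vertices, whereas walks may. Standard Perron–Frobenius theory is used as in Horn and Johnson (2013, Chapter 8).

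## 2 The Add-MINAR Model and Its Columns

### 2.1 Model Specification

Model (III) of Cui et al. (2026) is an $m\times n$ count process, built from Poisson thinning and Poisson innovations, with

$$\mathbb E(X_t\mid X_{t-1})=AX_{t-1}+X_{t-1}B^\top+C\odot X_{t-1}+D,$$

where $\odot$ is the entrywise product. Throughout, $A$, $B$ and $C$ are nonnegative, $A$ and $B$ have zero diagonals, and $D>0$. The vectorized process has coefficient matrix

$$\Phi=I_n\otimes A+B\otimes I_m+\operatorname{diag}(\operatorname{vec}C).$$

If $\rho(\Phi)<1$, there is a stationary solution with finite mean (Latour, 1997). If $\rho(\Phi)\ge1$ there is none, as one sees by multiplying the mean recursion by a nonnegative left Perron vector. If $\rho(\Phi)>1$, the mean grows geometrically and we call the model *explosive*.

We assume that $m,n\ge2$ and that $A$ is irreducible. For reducible $A$, the matrix $\Phi$ is block triangular after a permutation, with one Add-MINAR block for each strong component of $A$. The bounds on $\rho(\Phi)$ then apply to each component.

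### 2.2 Isolated Columns and the Amplification Factor

Let $c^{(j)}$ be the $j$th column of $C$. If $B=0$, column $j$ is a multivariate INAR(1) process with coefficient matrix and radius

$$M_j=A+\operatorname{diag}(c^{(j)}),\qquad r_j=\rho(M_j).$$

In general, $\Phi$ has diagonal blocks $M_j$ and off-diagonal blocks $b_{jl}I_m$. Put $R=\operatorname{diag}(r_1,\dots,r_n)$. Treating column $j$ as a single series with coefficient $r_j$ suggests the condition $\rho(R+B)<1$. The following quantity measures the correction that this condition needs.

**Definition 2.1 (Amplification Factor).** Let $\gamma_n(A)\in[0,\infty]$ be the infimum of the numbers $\gamma\ge0$ such that

$$\rho(\Phi)\le\rho(R+\gamma B)\tag{2.1}$$

for all $B$ and $C$ with $n$ columns. Let $\gamma_\infty(A)=\sup_n\gamma_n(A)$.

### 2.3 Reciprocity and Imbalance

**Definition 2.2 (Imbalance).** The matrix $A$ is *reciprocal* if $a_{ik}>0$ implies $a_{ki}>0$. In that case, the *affinity* of a walk $P=(i_0,\dots,i_L)$ is

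$$\alpha(P)=\sum_{s=1}^{L}\log\frac{a_{i_{s-1}i_s}}{a_{i_si_{s-1}}}.$$

The *imbalance* $\Delta(A)$ is the largest value of $\alpha(P)-\alpha(P')$ over paths $P,P'$ with the same first vertex and the same last vertex.

Thus $\Delta(A)=0$ exactly when every cycle has the same weight as its reversal. This is Kolmogorov's condition, which says that $A$ is diagonally similar to a symmetric matrix. Always $\Delta(A)\le2(m-1)\max|\log(a_{ik}/a_{ki})|$, the maximum being over edges. For three rows with positive off-diagonal entries,

$$\Delta(A)=\left|\log\frac{a_{12}a_{23}a_{31}}{a_{21}a_{32}a_{13}}\right|.\tag{2.2}$$

Both $\gamma_n(A)$ and $\Delta(A)$ are invariant under multiplication of $A$ by a positive scalar and under positive diagonal similarity.

## 3 Perron Vectors of an Isolated Column

### 3.1 Variational Representation

Since the matrices $M_j$ differ only on the diagonal, their left Perron vectors are determined by their right ones. For $x>0$, let $p(x)$ be the stationary law of the continuous-time Markov chain with rates $a_{ik}x_k/x_i$. Define

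$$y_i(x)=p_i(x)/x_i,\qquad z_i(x)=p_i(x)/x_i^2.$$

Then $y=y(x)$ is characterized by

$$y^\top x=1,\qquad y_k(Ax)_k=x_k(A^\top y)_k\quad(1\le k\le m).\tag{3.1}$$

If $\lambda$ is large enough that all $c_i=\lambda-(Ax)_i/x_i$ are nonnegative, then $x$ and $y(x)$ are the right and left Perron vectors of $A+\operatorname{diag}(c)$, with root $\lambda$. The next lemma is a form of the Donsker–Varadhan inequality.

**Lemma 3.1.** *For every $x>0$ and every column $j$, $\ y(x)^\top M_jx\le r_j$.*

### 3.2 Spanning-Tree Representation

Let $A$ be reciprocal, so that its graph may be regarded as undirected. For a spanning tree $T$, direct all edges toward $i$, and let $\omega_i(T)$ be the product of the corresponding entries of $A$. The next lemma adapts Proposition II.1 and Corollary II.2 of Maes and Netočný (2013).

**Lemma 3.2.** *The vector $z(x)$ is proportional to the vector with entries*

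$$h_i(x)=\sum_T\omega_i(T)\prod_{k=1}^m x_k^{\deg_T(k)-1}.\tag{3.2}$$

*Moreover, $\log\{z_k(x)/z_i(x)\}$ lies between the least and the greatest affinity of a path from $i$ to $k$. In particular,*

$$\operatorname{osc}\{\log z(x)-\log z(x')\}\le\Delta(A)\qquad(x,x'>0).\tag{3.3}$$

## 4 Theory

The first theorem removes $B$ and $C$ from the problem. It holds for column effects of any size.

**Theorem 4.1.** *With the convention $x^{(\ell+1)}=x^{(1)}$,*

$$\gamma_n(A)=\max_{2\le\ell\le n}\ \sup_{x^{(1)},\dots,x^{(\ell)}>0}\ \Bigl\{\prod_{j=1}^{\ell}y(x^{(j)})^\top x^{(j+1)}\Bigr\}^{1/\ell}.\tag{4.1}$$

*In particular, $1\le\gamma_2(A)\le\gamma_3(A)\le\cdots$. If $\gamma_n(A)$ is finite, then (2.1) holds with $\gamma=\gamma_n(A)$ for any number of columns, provided that no cycle in the graph of $B$ has more than $n$ vertices.*

For instance, if the districts are linked along a tree, the factor $\gamma_2(A)$ suffices however many districts there are.

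**Corollary 4.1.** *If $\gamma_n(A)<\infty$ and $\rho(R+\gamma_n(A)B)<1$, the model has a stationary solution. Conversely, let $0\le\gamma<\gamma_n(A)$. For every sufficiently small $\tau>0$, there is an explosive model with $n$ columns and row matrix $\tau A$ for which $\rho(R+\gamma B)<1$.*

The correction is therefore needed even for arbitrarily weak row effects. Our main theorem bounds it explicitly.

**Theorem 4.2.** *If $A$ is not reciprocal, then $\gamma_2(A)=\infty$. If $A$ is reciprocal with imbalance $\Delta$, the following hold.*

*(i) With $\nu=\min(m,n)$,*

$$\gamma_n(A)\le\cosh\Bigl(\frac{\nu-1}{2\nu}\,\Delta\Bigr).$$

*(ii) If $m=3$, then $\gamma_\infty(A)\le\cosh(\Delta/4)$.*

*(iii) If $\Delta>0$ and $n\ge40m^2/\Delta+4m$, then $\gamma_n(A)\ge\cosh\{\Delta/(32m)\}$.*

*Consequently, every reciprocal $A$ satisfies*

$$\cosh\frac{\Delta}{32m}\le\gamma_\infty(A)\le\cosh\frac{\Delta}{2}.$$

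There are thus three regimes. No correction is needed exactly under Kolmogorov's condition. Other reciprocal matrices need a finite correction, which is of second order in $\Delta$ near zero. A single unreciprocated effect rules out every finite correction, already with two columns.

The argument for part (i) also controls the level of the stationary process.

**Corollary 4.2.** *Let $A$ be reciprocal and put $\gamma=\cosh\{(m-1)\Delta(A)/(2m)\}$. There is a vector $w>0$, depending only on $A$, such that whenever $\rho(R+\gamma B)<1$, the columns $\mu^{(j)}$ of the stationary mean and $d^{(j)}$ of $D$ satisfy*

$$\bigl(\|\mu^{(j)}\|_w\bigr)_{j}\le\gamma\,(I_n-R-\gamma B)^{-1}\bigl(\|d^{(j)}\|_w\bigr)_{j}.$$

We next show that the constants cannot be improved.

**Theorem 4.3.** *Fix $\Delta>0$, and take suprema over irreducible reciprocal matrices with imbalance $\Delta$, of any size unless specified. Then*

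$$\sup_A\gamma_\infty(A)=\cosh\frac\Delta2,\qquad \sup_A\gamma_2(A)=\cosh\frac\Delta4,\qquad \sup_{A:\,m=3}\gamma_n(A)=\cosh\frac\Delta4\quad(2\le n\le\infty).$$

*The second supremum is attained with four rows. Also, $\sup_A\gamma_n(A)\ge\frac12e^{(n-1)\Delta/(2n)}$ for every $n$, so the bound $\cosh\{(n-1)\Delta/(2n)\}$ is asymptotically exact as $\Delta\to\infty$.*

The four-row example is sparse, and it exhibits amplification with two columns however small $\Delta$ is. Dense row effects behave differently.

**Theorem 4.4.** *Let $m\ge3$, and fix positive numbers $s_{ik}=s_{ki}$ for $i\ne k$. There is $c_0>0$ such that every $A$ with $a_{ik}a_{ki}=s_{ik}^2$ and $0<\Delta=\Delta(A)\le1$ satisfies*

$$\gamma_n(A)=1\quad\text{for }2\le n\le c_0/\Delta,\qquad\qquad\gamma_n(A)>1\quad\text{for }n\ge40m^2/\Delta+4m.$$

In particular, for every $n$ there is a row matrix for which the uncorrected bound holds with $n$ columns but fails with some larger number. Finally, we describe what survives without any information on reciprocity or imbalance.

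**Theorem 4.5.** *Every model satisfies $\rho(\Phi)\le2\rho(R+B)$, so $\rho(R+B)<1/2$ implies stationarity. For every $r>1/2$ and $b>0$, there is an explosive model in which all $r_j<r$ and all row and column sums of $B$ equal $b$.*

## 5 Numerical Illustrations

### 5.1 An Explosive Model with Three Rows and Three Columns

Take indices modulo 3. Let $a_{i,i+1}=0.01$, $b_{j,j+1}=0.0025$ and $c_{jj}=c_{j+1,j}=0.996$, with all other entries zero. Each isolated radius solves $r(r-0.996)^2=10^{-6}$. Hence $r_j<0.9971$ and $\rho(R+B)<0.9996$. However, the six cells with positive inertia form a cycle along which row and column effects alternate, so

$$\rho(\Phi)\ge0.996+\sqrt{0.01\times0.0025}=1.001.$$

Within one column, every cycle of row effects passes through a cell without inertia. Moving between columns avoids those cells.

### 5.2 Chicago Crime Estimates

For three crime types and three districts, the iterative conditional least squares estimates of Cui et al. (2026) are

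$$A=\begin{pmatrix}0&.0271&.0334\\ .0512&0&.1251\\ .2554&.0837&0\end{pmatrix},\quad B=\begin{pmatrix}0&.2377&.0785\\ .1385&0&.0966\\ .0934&.1925&0\end{pmatrix},\quad C=\begin{pmatrix}.0947&.2532&.1609\\ .5989&.5396&.4550\\ .5013&.4312&.3774\end{pmatrix}.$$

We treat these values as given and ignore sampling error. The isolated radii are below $0.678$, $0.623$ and $0.548$. Formula (2.2) gives $\Delta(A)\approx1.80$, so Theorem 4.2(ii) yields $\gamma_\infty(A)<1.103$ and $\rho(\Phi)<0.93$.

The conclusion extends beyond the three districts. With this $A$, any number of districts whose isolated radii are at most $0.678$ form a stationary system whenever $\rho(B)\le0.29$. The fitted value of $\rho(B)$ is about $0.273$.

Transposing $X_t$ exchanges the roles of rows and columns. The fitted spillover matrix is nearly reversible, with $\Delta(B)\approx0.024$ and $\gamma_\infty(B)<1.00002$. The isolated crime types have radii below $0.459$, $0.819$ and $0.721$, which gives the better bound $\rho(\Phi)<0.902$.

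## 6 Conclusion

Row and column effects add in the conditional mean of the Add-MINAR model, but they interact in its stationarity region. When row effects are reciprocal, this interaction is controlled by a multiplier of $B$ that depends only on the ratios $a_{ik}/a_{ki}$ and is at most $\cosh(\Delta/2)$. Without reciprocity no multiplier exists, and the universal threshold falls from $1$ to $1/2$. The optimality statements concern the worst case over $B$ and $C$, and the examples that approach $\gamma_n(A)$ use weak column effects, so the bound can be conservative for a particular model. We have not determined the best constant for each fixed pair $m\ge4$, $n\ge3$.

## Appendix

### A.1 Proofs of Lemmas 3.1 and 3.2

For Lemma 3.1, write $y=y(x)$ and $F_{ik}=y_ia_{ik}x_k$. By (3.1), each row sum of $F$ equals the corresponding column sum. Let $v>0$ satisfy $M_jv=r_jv$, and put $t_i=v_i/x_i$. Then

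$$r_j=\sum_iy_ix_i\frac{(M_jv)_i}{v_i}=\sum_{i,k}F_{ik}\frac{t_k}{t_i}+\sum_iy_ic_{ij}x_i.$$

Apply $t_k/t_i\ge1+\log t_k-\log t_i$. The logarithms cancel in the sum, leaving $r_j\ge y^\top M_jx$.

For Lemma 3.2, we use the Markov chain tree theorem (Maes and Netočný, 2013, equation (3)). It states that $p_i$ is proportional to the sum, over spanning trees directed toward $i$, of the product of their rates. For the rates in Section 3.1, the exponent of $x_k$ in this product is its in-degree minus its out-degree. This equals $\deg_T(k)-2$ for $k\ne i$ and $\deg_T(i)$ for $k=i$. Dividing by $x_i^2$ and multiplying by $\prod_kx_k$ gives (3.2).

Moving the root of $T$ from $i$ to $k$ reverses only the path joining them. Hence $\omega_k(T)/\omega_i(T)=e^{\alpha(P)}$, where $P$ is the path in $T$ from $i$ to $k$. The ratio $h_k/h_i$ is a weighted average of these numbers, which proves the remaining claims. ∎

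### A.2 Proofs of Theorem 4.1 and Corollary 4.1

Let $g$ denote the right side of (4.1). Taking all the vectors equal shows that $g\ge1$.

*Upper bound.* Suppose that $g<\infty$ and that no cycle of $B$ has more than $n$ vertices. Both $\Phi$ and $R+gB$ are block triangular along the strong components of $B$, and (2.1) is an equality for a single column. We may therefore assume that $B$ is irreducible. Then $\Phi$ is irreducible, and its Perron vector has blocks $x^{(j)}>0$ with

$$\rho(\Phi)\,x^{(j)}=M_jx^{(j)}+\sum_lb_{jl}x^{(l)}.$$

Multiply by $y(x^{(j)})^\top$ and put $g_{jl}=y(x^{(j)})^\top x^{(l)}$. Lemma 3.1 gives

$$\rho(\Phi)\le r_j+\sum_lb_{jl}g_{jl}.\tag{A.1}$$

Give the edge $j\to l$ of $B$ the weight $g_{jl}/g$. By the definition of $g$, the product of the weights around any cycle is at most one. Let $u_j$ be the largest product along a walk starting at $j$, where the empty walk has product one. This maximum exists, because deleting a cycle from a walk does not decrease its product.

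For every edge, $u_j\ge(g_{jl}/g)u_l$. With $v_j=1/u_j>0$, inequality (A.1) therefore gives $\rho(\Phi)v\le(R+gB)v$. The Collatz–Wielandt inequality yields $\rho(\Phi)\le\rho(R+gB)$.

*Lower bound.* Let $0\le\gamma<g$. Choose $\ell\le n$ and $x^{(1)},\dots,x^{(\ell)}$ whose cyclic product in (4.1) is $G^\ell$, with $G>\gamma$. For $j\le\ell$ put

$$c_{ij}=\lambda-(Ax^{(j)})_i/x^{(j)}_i,$$

where $\lambda$ is large enough to make these entries nonnegative. Then $r_j=\lambda$. Set the other columns of $C$ to zero, so that their radii are $\rho(A)\le\lambda$.

For $j\le\ell$, the eigenvalue $\lambda$ of $M_j$ is simple. Hence the positive matrices

$$N_j=\delta\{(\lambda+\delta)I_m-M_j\}^{-1}$$

converge to $x^{(j)}y(x^{(j)})^\top$ as $\delta\downarrow0$, and $G_\delta=\rho(N_1\cdots N_\ell)^{1/\ell}\to G$. Fix $\delta>0$ with $G_\delta>\gamma$.

Let $v^{(\ell+1)}$ be a Perron vector of $N_1\cdots N_\ell$, and define $v^{(j)}=G_\delta^{-1}N_jv^{(j+1)}$ for $j=\ell,\dots,1$. Then $v^{(1)}=v^{(\ell+1)}$, and

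$$M_jv^{(j)}+(\delta/G_\delta)v^{(j+1)}=(\lambda+\delta)v^{(j)}.$$

Let $B$ have entries $\delta/G_\delta$ on the cycle $1\to\cdots\to\ell\to1$ and zeros elsewhere. We obtain

$$\rho(\Phi)\ge\lambda+\delta>\lambda+\gamma\delta/G_\delta=\rho(R+\gamma B).$$

This proves Theorem 4.1 and the first part of Corollary 4.1.

For the second part, take a model that violates (2.1). Multiply $A$, $B$ and $C$ by any $\tau>0$ small enough to bring both radii below one. Adding a constant to every entry of $C$ raises both radii by that constant. Choose the constant so that one lies strictly between them. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.2

*The nonreciprocal case.* Suppose that $a_{12}>0=a_{21}$. Take $x=(1,t,t^2,\dots,t^2)^\top$ with $0<t<1$, and let $y=y(x)$. Equation (3.1) at $k=2$ gives

$$ta_{12}y_1\le t^2y_2\sum_{i\ge3}a_{2i}.$$

Thus $y_1\le Kty_2$ for a constant $K$, and $1=y^\top x\le(K+m)t\max_iy_i$. It follows that $y(x)^\top\mathbf 1\to\infty$ as $t\downarrow0$. Since $y(\mathbf 1)^\top x\ge y_1(\mathbf 1)>0$, formula (4.1) gives $\gamma_2(A)=\infty$.

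*Part (i).* Kantorovich's inequality states that

$$\Bigl(\sum_ip_it_i\Bigr)\Bigl(\sum_ip_i/t_i\Bigr)\le\cosh^2\{\operatorname{osc}(\log t)/2\}$$

for a probability vector $p$ and a vector $t>0$. With $p=p(x)$ and $t_i=z_i(x)/w_i$, it becomes

$$\|x\|_w\,\|y(x)\|_{1/w}\le\cosh\bigl[\operatorname{osc}\{\log z(x)-\log w\}/2\bigr].\tag{A.2}$$

By the Cauchy–Schwarz inequality,

$$\prod_{j=1}^\ell y(x^{(j)})^\top x^{(j+1)}\le\prod_{j=1}^\ell\|x^{(j)}\|_w\,\|y(x^{(j)})\|_{1/w}.\tag{A.3}$$

Choose $\log w=\ell^{-1}\sum_j\log z(x^{(j)})$. Since $\operatorname{osc}$ is a seminorm, (3.3) gives

$$\operatorname{osc}\{\log z(x^{(j)})-\log w\}\le\frac{\ell-1}{\ell}\Delta\qquad(1\le j\le\ell).$$

Hence $\gamma_n(A)\le\cosh\{(n-1)\Delta/(2n)\}$.

Next, associate with each $x>0$ the set of vectors $v$ satisfying $v_1=0$ and $\operatorname{osc}\{\log z(x)-v\}\le(m-1)\Delta/m$. These are compact convex subsets of a space of dimension $m-1$. The averaging argument shows that any $m$ of them intersect, so by Helly's theorem they all have a common point $\log w$. For this $w$, (A.2) gives

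$$\|x\|_w\,\|y(x)\|_{1/w}\le\cosh\Bigl(\frac{m-1}{2m}\Delta\Bigr)\qquad\text{for all }x>0.\tag{A.4}$$

Together with (A.3), this completes part (i).

*Part (ii).* We may assume that $\Delta>0$, so all off-diagonal entries are positive. Put $s_{ik}=\sqrt{a_{ik}a_{ki}}$ and $E=e^{\Delta/2}$. Label the rows so that $s_{12}$ is the largest of the $s_{ik}$ and the cycle $1\to2\to3\to1$ has affinity $\Delta$. After a diagonal similarity,

$$a_{12}=a_{21},\qquad a_{23}/a_{32}=a_{31}/a_{13}=E.$$

By (A.3), it suffices to prove that $\|x\|\,\|y(x)\|\le\cosh(\Delta/4)$ for all $x>0$. This product is unchanged by rescaling $x$, so take $x_3=1$.

The three spanning trees are stars. By (3.2), $z(x)$ is proportional to

$$\zeta=u\,(1,1,E^{-1})^\top+v\,(1,1,E)^\top+(E,E^{-1},1)^\top,$$

where $u=E^{1/2}x_1s_{12}/s_{23}$ and $v=E^{-1/2}x_2s_{12}/s_{13}$. The labeling ensures that $x_2^2\le Ev^2$. Put $\sigma=u+v$.

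Suppose that $\sigma\ge1$. Then $\zeta_1/\zeta_2=(\sigma+E)/(\sigma+E^{-1})$ lies in $[1,E]$. The ratios $\zeta_1/\zeta_3$ and $\zeta_2/\zeta_3$ lie in $[E^{-1},E]$, because this holds for each of the three summands. Thus $\operatorname{osc}(\log\zeta)\le\Delta/2$, and (A.2) with $w=\mathbf 1$ gives the claim.

Suppose instead that $\sigma<1$. Direct calculation gives

$$\begin{aligned}\zeta_1-\zeta_2&=E-E^{-1},&\zeta_1/E-\zeta_2&=(1-E^{-1})(1-\sigma),\\ \zeta_1-\zeta_3&=(E-1)(1-v+u/E),\qquad&\zeta_3-\zeta_1/E&=v(E-E^{-1}).\end{aligned}$$

Using $x_2^2\le Ev^2$ and $v(1-\sigma)\le1-v$, we find

$$\sum_ix_i^2(\zeta_i-\zeta_1)(\zeta_i-\zeta_1/E)\le(E-1)(E-E^{-1})\,v\,\{v(1-\sigma)-(1-v)\}\le0.$$

Expanding this inequality and applying the arithmetic–geometric mean inequality yields

$$2\zeta_1E^{-1/2}\Bigl(\sum_ix_i^2\zeta_i^2\sum_ix_i^2\Bigr)^{1/2}\le\zeta_1(1+E^{-1})\sum_ix_i^2\zeta_i.$$

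Since $y_i(x)=x_i\zeta_i/\sum_kx_k^2\zeta_k$, we conclude that $\|x\|\,\|y(x)\|\le(E^{1/2}+E^{-1/2})/2=\cosh(\Delta/4)$.

*Part (iii).* Call $(x,y)$ a *limit pair* if it is a limit of pairs $(x',y(x'))$ with $x'>0$. By continuity, limit pairs may be used in (4.1) to obtain lower bounds. If $x'$ tends to a nonzero vector, then $z(x')$ remains bounded, because its ratios are bounded by Lemma 3.2 and $\sum_iz_i(x')x_i'^2=1$.

For an edge $i\to k$, put $\beta=\sqrt{a_{ik}/a_{ki}}$. We claim that, for $0\le\theta<\pi/2$,

$$x=\cos\theta\,e_i+\beta^{-1}\sin\theta\,e_k,\qquad y=\cos\theta\,e_i+\beta\sin\theta\,e_k\tag{A.5}$$

is a limit pair. Take $x'=x+\varepsilon\mathbf 1$, and let $z$ be a subsequential limit of $z(x')$ as $\varepsilon\downarrow0$. Dividing (3.1) by $x_k'$ and passing to the limit gives $z_ka_{ki}x_i=a_{ik}z_ix_i$. Thus $z_k=\beta^2z_i$, and the normalization forces $z_i=1$. This proves the claim.

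Follow one of the two paths that define $\Delta$ and return along the other, to obtain a closed walk of affinity $\Delta$ and length $L\le2m$. Let $N\ge2$. For each edge of the walk in turn, list the pairs (A.5) with $\theta=s\pi/(2N)$, $s=0,\dots,N-1$.

Consecutive overlaps within an edge equal $\cos\{\pi/(2N)\}$. The overlap of the last $y$ with the first $x$ of the next edge, which is $e_k$, equals $\beta\cos\{\pi/(2N)\}$. The factors $\beta$ have product $e^{\Delta/2}$. With $\eta=\Delta/L$, it follows that

$$\log\gamma_{NL}(A)\ge\frac{\eta}{2N}+\log\cos\frac{\pi}{2N}\ge\frac{\eta}{2N}-\frac{\pi^2}{4N^2},$$

where we used $\log\cos t\ge-t^2$ on $[0,\pi/4]$.

Choose $N=\lceil10/\eta\rceil+1$. Then $\pi^2/\eta\le N\le10/\eta+2$, so $NL\le40m^2/\Delta+4m$ and

$$\log\gamma_{NL}(A)\ge\frac{\eta}{4N}\ge\frac{\eta^2}{40+8\eta}\ge\min\Bigl(\frac{\eta^2}{80},\frac{\eta}{16}\Bigr)\ge\log\cosh\frac{\eta}{16}.$$

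The last step uses $\log\cosh t\le\min(t^2/2,t)$ for $t\ge0$. Since $\eta\ge\Delta/(2m)$, part (iii) follows.

*Corollary 4.2.* Take $w$ from (A.4). The stationary means are positive and satisfy

$$\mu^{(j)}=M_j\mu^{(j)}+\sum_lb_{jl}\mu^{(l)}+d^{(j)}.$$

Multiply by $\|\mu^{(j)}\|_w\,y(\mu^{(j)})^\top$. Lemma 3.1, the Cauchy–Schwarz inequality and (A.4) give

$$\|\mu^{(j)}\|_w\le r_j\|\mu^{(j)}\|_w+\gamma\sum_lb_{jl}\|\mu^{(l)}\|_w+\gamma\|d^{(j)}\|_w.$$

The result follows because $(I_n-R-\gamma B)^{-1}$ is nonnegative. ∎

### A.4 Proof of Theorem 4.3

Theorem 4.2 supplies the upper bounds, so it remains to construct examples.

*Rings.* Let $m=2n$, with row indices modulo $2n$. Put $a_{i,i+1}=e^{\Delta/(4n)}$ and $a_{i+1,i}=e^{-\Delta/(4n)}$, with all other entries zero. Any two distinct vertices are joined by exactly two paths, whose affinities differ by $\Delta$. Hence $\Delta(A)=\Delta$.

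Let $\psi\in\mathbb R^n$ be a positive unit vector. Put $x_{2s}=\psi_se^{-s\Delta/(2n)}$ for $1\le s\le n$. Put $x_1=\varepsilon^2$, and give the other odd coordinates the value $\varepsilon$.

The spanning tree obtained by deleting the edge $\{i,i+1\}$ has monomial $\prod_kx_k/(x_ix_{i+1})$ in (3.2). As $\varepsilon\downarrow0$, the two trees that omit an edge at vertex 1 therefore dominate. In both of them, the path from $2s$ to $2s+2$ has affinity $\Delta/n$ for $1\le s<n$. After normalization, $z_{2s}\to e^{s\Delta/n}$. We obtain a limit pair supported on the even vertices, with

$$x_{2s}=\psi_se^{-s\Delta/(2n)},\qquad y_{2s}=\psi_se^{s\Delta/(2n)}.$$

Rotation by two vertices preserves $A$. Insert the $n$ successive rotations of this pair into (4.1), in the direction that makes every overlap equal to $\sum_sy_{2s}x_{2s+2}$. This gives

$$\gamma_n(A)\ge e^{-\Delta/(2n)}\Bigl(\sum_{s=1}^{n-1}\psi_s\psi_{s+1}+e^{\Delta/2}\psi_n\psi_1\Bigr).\tag{A.6}$$

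For $n=2$ and $\psi=(1,1)^\top/\sqrt2$, the right side equals $\cosh(\Delta/4)$. For any $n$, letting $\psi\to(e_1+e_n)/\sqrt2$ gives at least $\frac12e^{(n-1)\Delta/(2n)}$.

Finally, put $q=e^{-\Delta/2}$ and take $\psi_s$ proportional to $q^{\min(s-1,n-s)}$. Before normalization, as $n\to\infty$, the sum of squares tends to $2/(1-q^2)$ and the sum of neighboring products tends to $2q/(1-q^2)$. The right side of (A.6) therefore tends to

$$q+\frac{1-q^2}{2q}=\cosh\frac\Delta2.$$

*Three rows.* For $t>0$, let $a_{12}=a_{21}=a_{13}=a_{31}=1$, $a_{23}=te^\Delta$ and $a_{32}=t$. The imbalance is $\Delta$, and by Lemma 3.2 the ratios of the coordinates of $z$ are bounded uniformly in $t$. Formula (3.2) gives

$$\frac{z_3(x)}{z_2(x)}=\frac{x_1+te^\Delta(x_2+x_3)}{x_1+t(x_2+x_3)}.$$

Take $x=(\sqrt t,1,1)^\top$ and $x'=(t^2,1,e^{-\Delta/2})^\top$. As $t\downarrow0$,

$$y(x)\to\tfrac12(0,1,1)^\top,\qquad y(x')\to\tfrac12(0,1,e^{\Delta/2})^\top.$$

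The product of the two overlaps tends to $(1+e^{-\Delta/2})(1+e^{\Delta/2})/4=\cosh^2(\Delta/4)$. Since $\gamma_n\ge\gamma_2$, the proof is complete. ∎

### A.5 Proof of Theorem 4.4

The second assertion follows from Theorem 4.2(iii). For the first, apply a diagonal similarity to arrange that $a_{1k}=a_{k1}$ for all $k$. Write $a_{ik}=s_{ik}e^{\alpha_{ik}/2}$ with $\alpha$ antisymmetric. For $i,k\ne1$, comparing the edge $i\to k$ with the path $i\to1\to k$ shows that $|\alpha_{ik}|\le\Delta$.

The compact convex set $\mathcal K=\{x\ge0:\|x\|\le1,\ \mathbf 1^\top x\ge1\}$ contains all nonnegative unit vectors. The star centered at $k$ contributes a positive multiple of $x_k^{m-2}$ to (3.2), so every $h_i$ is positive on $\mathcal K$. Hence

$$f_i(x,\alpha)=\frac{h_i(x)x_i}{\sum_kh_k(x)x_k^2}-\frac{x_i}{\|x\|^2}$$

is smooth on a neighborhood of $\mathcal K\times\{\max|\alpha_{ik}|\le1\}$. It vanishes at $\alpha=0$, because $\omega_i(T)$ is then independent of $i$. Its mixed second derivatives are bounded on this compact set. Therefore $f=f(\cdot,\alpha)$ is Lipschitz on $\mathcal K$ with constant at most $\kappa\Delta$, where $\kappa>0$ depends only on the $s_{ik}$.

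The product in (4.1) is unchanged by rescaling any $x^{(j)}$, so take unit vectors. For these, $y(x)=x+f(x)$ and $f(x)^\top x=0$. With $\xi_j=x^{(j+1)}-x^{(j)}$,

$$y(x^{(j)})^\top x^{(j+1)}=1-\tfrac12\|\xi_j\|^2+f(x^{(j)})^\top\xi_j.$$

Since $\sum_j\xi_j=0$,

$$\sum_jf(x^{(j)})^\top\xi_j=\sum_j\{f(x^{(j)})-f(x^{(1)})\}^\top\xi_j\le\kappa\Delta\Bigl(\sum_j\|\xi_j\|\Bigr)^2\le\kappa\Delta\,\ell\sum_j\|\xi_j\|^2.$$

If $\ell\le1/(2\kappa\Delta)$, the arithmetic mean of the overlaps is at most one, and so is their geometric mean. Theorem 4.1 gives the result with $c_0=1/(2\kappa)$. ∎

### A.6 Proof of Theorem 4.5

Since $c_{ij}\le r_j$, we have $\Phi\le I_n\otimes A+(R+B)\otimes I_m$ entrywise. The right side has spectral radius $\rho(A)+\rho(R+B)$, and $\rho(A)\le r_1\le\rho(R+B)$. This proves the inequality.

For the example, fix $a\in(1/2,r)$ and integers $K,n\ge2$. Let $m=nK$, with row indices modulo $m$ and column indices modulo $n$. Put $a_{i,i+1}=a$ and $b_{j,j+1}=b$. Put $c_{ij}=a$ for $jK\le i\le(j+1)K$, and set all other entries of the three matrices to zero.

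The cells with positive inertia form a cycle in the graph of $\Phi$, with $K$ steps of weight $a$ for each step of weight $b$. The corresponding principal submatrix dominates $aI$ plus this weighted cycle, so

$$\rho(\Phi)\ge a+(a^Kb)^{1/(K+1)}.$$

The right side does not depend on $n$ and tends to $2a>1$ as $K\to\infty$. Fix $K$ for which it exceeds one.

Each $r_j$ is the unique solution in $(a,\infty)$ of

$$(t-a)^{K+1}t^{m-K-1}=a^m.$$

The left side is increasing on that interval. Since $r>a$, its value at $t=r$ exceeds $a^m$ for all sufficiently large $n$. For such $n$, every $r_j<r$ and the model is explosive. ∎
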